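# Capped SLOPE under Gaussian Designs: Asymptotic False Discovery Control and Oracle Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorted $\ell_1$ norm controls false discoveries under an orthogonal design, at the price of a large bias. Yu and Xing showed that the proximity operator of its capped, nonconvex version can be computed exactly, and left the statistical applications open. We study a rank-dependent cap, with unmodified Benjamini–Hochberg weights and a loose bound on the model size. We assume an i.i.d. Gaussian design, Gaussian noise of known variance, approximate sparsity $s$ polynomially smaller than $p$, and $n\gg\max(s,\log p)\log^2p$. With no condition on signal strength, every global minimizer asymptotically controls the false discovery rate at the nominal level. For each coefficient vector separately, its risk is to first order at most that of an oracle who knows the list of magnitudes, plus one unit per detectable coefficient. Logarithmically many proximal steps give the same guarantees outside an event of probability $p^{-10}$. A converse shows that the sample size $s\log^2p$ cannot be lowered for these weights.

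## 1. Introduction

Suppose we regress a trait on many more genetic markers than we have subjects. Can a single fit tell us both which markers matter and how much? For the first purpose we want to control the false discovery rate (FDR) [1], and for the second we want a small squared error. In the Gaussian sequence model the two goals are closely related, since thresholding at the Benjamini–Hochberg level adapts to unknown sparsity [2].

SLOPE [3] brings this idea to regression. It charges the $i$-th largest coefficient the $i$-th Benjamini–Hochberg critical value, and its proximity operator is an isotonic regression. Under an orthogonal design it controls the FDR. However, it shrinks even very large coefficients. This inflates the error, and under other designs the shrinkage leaks into the residual and creates false discoveries [3]. Such bias is a general feature of convex penalties [4].

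Capping the penalty [5] is a natural remedy. Yu and Xing [6] showed that their generalized pool-adjacent-violators (GPAV) algorithm computes the proximity operator of the capped and sorted $\ell_1$ norm exactly. They named shrinkage estimation and false discovery control as its intended applications. Later work on sorted nonconvex penalties has supplied rates of convergence [7] and further algorithms [8]. Two basic questions remain. Does the nonconvex estimator control the FDR at its nominal level in high dimensional regression? And how much of the error can capping remove?

We answer both for i.i.d. Gaussian designs, under the conditions of §2. The results are stated in §3. The FDR is asymptotically controlled, and for each sparse vector the risk matches a lower bound valid for all estimators, apart from one unit per detectable coefficient. In §4 we give an algorithm based on GPAV. The main step of the proof, in §5, is a restricted isometry bound that charges each coordinate according to its *rank*. The proofs are completed in §6 and §7.

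Our results are asymptotic. We do not treat correlated columns or an unknown noise level.

## 2. Problem definition

We observe $X\in\mathbb R^{n\times p}$ and $y=X\beta+\varepsilon$. The entries of $X$ are i.i.d. $N(0,1/n)$, and $\varepsilon\sim N(0,I_n)$ is independent of $X$. Fix $q,\theta\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\ell=\sqrt{\log p},\qquad \omega=\ell^{-1/2},\qquad G(t)=2\Phi(-t),\qquad \lambda_x=G^{-1}(qx/p)\quad(1\le x\le p/q).$$
With $|b|_{(1)}\ge\dots\ge|b|_{(p)}$, define
$$P(b)=\min_{0\le k\le p}\Big\{\sum_{i\le k}\lambda_i\rho_i+\sum_{i>k}\lambda_i|b|_{(i)}\Big\},\qquad \rho_i=\frac{\lambda_i}{2}+\omega. \tag{1}$$
A constant cap $\rho_i\equiv\rho$ would give $\sum_i\lambda_i\min\{|b|_{(i)},\rho\}$, which up to scaling is the penalty of [6, Example 5]. We let the cap depend on the rank. The *capped SLOPE* is any measurable choice of
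$$\hat\beta\in\operatorname*{arg\,min}_{\|b\|_0\le m}\ \tfrac12\|y-Xb\|^2+P(b). \tag{2}$$
If it selects $R$ variables, of which $V$ have $\beta_j=0$, then $\mathrm{FDR}=\mathbb E[V/\max(R,1)]$.

The unknown vector belongs to
$$\Theta(s)=\Big\{\beta:\sum_j\min(1,\beta_j^2/\ell^2)\le s\Big\},$$
which contains all $s$-sparse vectors. As $p\to\infty$ we assume
$$\log p\le m\le p^{1-\theta},\qquad 1\le s=o(m),\qquad m\log^2p=o(n). \tag{A}$$
Thus $m$ is only a loose upper bound on the model size, and $s$ need not be known.

To describe the risk, let $z\sim N(\beta,I_p)$ and $N(t)=\sum_j\mathbb P(|z_j|\ge t)$. Let $\tau$ be the largest $t\ge0$ with $pG(t)\ge\max\{1,N(t)/2\}$, and set
$$r(\beta)=pG(\tau),\qquad D(\beta)=\sum_j\beta_j^2\,\Phi(\tau-|\beta_j|). \tag{3}$$
Unless $r=1$, the signal doubles the expected number of exceedances at level $\tau$. So $r$ measures the number of detectable coefficients, and $D$ the energy hidden in the noise. We always have $1\le r\le\max(1,\|\beta\|_0)$.

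**Example 1** (Strong signals). *If $\beta$ has $k$ nonzero entries, $1\le k\le s$, all of magnitude at least $\sqrt{2\log(p/k)}+\ell^{1/4}$, then $D=o(k)$.*

**Example 2** (Borderline signals). *If these entries have magnitude $\sqrt{2\log(p/k)}+x$, with $x$ fixed, then $D\sim2k\log(p/k)\,\Phi(-x)$.*

**Example 3** (Weak $\ell_a$ balls). *For $0<a<2$, the vectors with $|\beta|_{(j)}\le\ell(k/j)^{1/a}$ for all $j$ lie in $\Theta(C_ak)$. They need not have any zero entry.*

## 3. The capped SLOPE estimator

**Theorem 1.** *Assume (A). Uniformly over $\beta\in\Theta(s)$, the capped SLOPE satisfies*

1. $\mathrm{FDR}\le q+o(1)$;
2. $\mathbb E\|\hat\beta-\beta\|^2\le(1+o(1))\,\big(D(\beta)+r(\beta)\big)$.

*The output of the algorithm in §4 also satisfies 1. It satisfies 2 with the expectation restricted to an event of probability at least $1-p^{-10}$.*

In Example 1 the risk bound is $(1+o(1))k$. This is the risk of least squares on the true support, so the term $r$ cannot be dropped. Our first converse shows that $D$ cannot be improved at any $\beta$.

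**Theorem 2.** *Assume (A). Let $\beta^\pi$ be obtained from $\beta\in\Theta(s)$ by a uniformly random signed permutation, and generate the data from $\beta^\pi$. Every estimator $\tilde\beta$, even one that knows $\beta$, satisfies, uniformly in $\beta$,*
$$\mathbb E\|\tilde\beta-\beta^\pi\|^2\ge(1-o(1))D(\beta)-o(r(\beta)).$$

**Corollary 1.** *Assume (A). Let $\Theta\subseteq\Theta(s)$ be closed under signed permutations and under decreasing the magnitudes of coordinates. If its minimax risk tends to infinity, then the maximal risk of the capped SLOPE over $\Theta$ is $1+o(1)$ times the minimax risk.*

Hence one estimator attains the sharp constant simultaneously over sparse vectors and over strong and weak $\ell_a$ balls in this range.

The closest earlier result is due to Su and Candès [9]. For Gaussian designs they proved that SLOPE, with weights inflated by a factor $1+\epsilon$, attains the sharp minimax constant over exactly sparse vectors. They need only $s=o(p)$ and $s\log p=o(n)$, which is weaker than (A). Asymptotic FDR statements for strong signals and inflated weights appear in [9, 10]. Feng and Zhang [7] obtained improved rates in the presence of strong signals. Ndaoud [11] studied the transition from minimax to oracle risk over classes with a given minimal signal strength.

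In the sequence model, comparison with an oracle who knows the list of coefficients is the subject of compound decision theory [12], and the profile in Example 2 also governs multiple testing [13]. Knockoffs [14] give finite sample FDR control for our design through a separate selection procedure. Theorem 1 concerns the support and the values of a single penalized fit, at arbitrary signal strengths.

Our second converse explains the factor $\log^2p$ in (A). It rests on the variance inflation observed in [3].

**Theorem 3.** *Let $s\le p^{1-\theta}$ be a positive integer, and suppose $\log p=o(n)$ and $n=o(s\log^2p)$. For any $m\ge1$, the supremum of the FDR of (2) over $s$-sparse vectors tends to one.*

Below, $c$ and $C$ are positive constants depending only on $q$ and $\theta$, and $p$ is large. We assume (A) except in the proof of Theorem 3. We often use the hazard rate bounds
$$t\le\varphi(t)/\Phi(-t)\le t_++1. \tag{4}$$
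They give $c\ell\le\lambda_m\le\lambda_1\le1.5\ell$ and, for $x\le x'$,
$$\frac c\ell\log\frac{x'}x\le\lambda_x-\lambda_{x'}\le\frac C\ell\log\frac{x'}x, \tag{5}$$
where the upper bound requires $x'\le m$. Consequently, for $k\le m$, the numbers $\lambda_i-\lambda_k$, $i\le k$, have mean at most $C/\ell$ and mean square at most $C/\ell^2$. We write $\bar\lambda_k$ for the mean of $\lambda_1,\dots,\lambda_k$.

## 4. An algorithm based on pooling

Let $\operatorname{prox}(u)$ minimize $\frac12\|b-u\|^2+P(b)$ subject to $\|b\|_0\le m$. For a set $U$ of size $k$, put
$$Q_U(b)=\sum_{i\le k}\lambda_i\rho_i+\sum_i\lambda_{k+i}|b_{U^c}|_{(i)}.$$
Each $Q_U$ is convex, and $P=\min_UQ_U$. For a given $k$ it is optimal to leave the $k$ largest entries of $u$ unchanged, and to obtain the next $m-k$ magnitudes from
$$\min_{x_{k+1}\ge\dots\ge x_m\ge0}\ \sum_{i=k+1}^m\tfrac12(x_i-|u|_{(i)})^2+\lambda_ix_i .$$
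The online GPAV of [6, §4] finds the values of all these suffix problems in one pass. So $\operatorname{prox}(u)$ takes $O(m)$ operations after sorting.

**Algorithm.** Start from $b=0$ and repeat
$$b\leftarrow\operatorname{prox}\big(b+X^\top(y-Xb)\big)$$
a total of $\lceil\log_2(n+\|y\|)\rceil+2\lceil\log_2p\rceil$ times.

Each step costs $O(np+p\log p)$ operations. We do not claim that the output solves (2). We can nevertheless analyze both together, because the next lemma applies to (2) and, with the identity as design, to the proximity operator.

**Lemma 1.** *Let $b$ solve (2) for a design with $\max_j\|X_j\|^2\le1+\ell^{-2}$. Let $A$ be its support, $R=|A|$, and $u=b+X^\top(y-Xb)$. There is a set $U\subseteq A$, of size $k$, with the following properties.*

*(a) For $j\in U$, we have $b_j=u_j$ and $|u_j|\ge\lambda_R+\omega/2$.*

*(b) For $j\in A\setminus U$, the signs of $b_j$ and $u_j$ agree, and $\lambda_R\le|u_j|-|b_j|\le\lambda_1$.*

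*(c) If $B\subseteq U^c$ and $|A\cup B|\le m$, then $\sum_{j\in B}(|u_j|-|b_j|)\le\sum_{i\le|B|}\lambda_{k+i}$. Equality holds for $B=A\setminus U$.*

*(d) If also $\|X_A\|^2\le1+\ell^{-2}$, then $|b_j|\le2\omega$ for $j\notin U$.*

*Proof.* Let $k$ attain the minimum in (1), and let $U$ index the $k$ largest magnitudes. Clearly $k\le R$. The vector $b$ minimizes the convex objective with $Q_U$ in place of $P$, on any set of at most $m$ coordinates containing $A$.

Put $g=u-b$. The subgradient conditions give $g_U=0$ and $\sum_{j\in B}|g_j|\le\sum_{i\le|B|}\lambda_{k+i}$ for the sets in (c). They also give $g_jb_j\ge0$, and equality for each level set $B=\{j\notin U:|b_j|\ge t\}$, $t>0$. This proves (c). Taking $B=\{j\}$ and $B=(A\setminus U)\setminus\{j\}$ proves (b).

For (a), let $t=|b|_{(k+1)}$ and assume $k\ge1$. Optimality of $k$ gives $t\le\rho_{k+1}\le\rho_k$. Setting $b_j=0$ for one $j\in U$ lowers the penalty by at least
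$$\lambda_k\rho_k-t(\lambda_k-\lambda_R)\ge\lambda_R\rho_k .$$
It raises the loss by $\|X_j\|^2b_j^2/2$. Hence $(1+\ell^{-2})b_j^2\ge\lambda_R^2+2\omega\lambda_R$. Since $\omega\lambda_R\to\infty$, (a) follows.

For (d), suppose $t>0$ and let $B=\{j\notin U:|b_j|=t\}$. Let $a$ and $v$ be the mean and variance of $\lambda_{k+1},\dots,\lambda_{k+|B|}$. Then $\|g_B\|^2\ge|B|a^2$ and $v\le C/\ell^2$.

With $L=1+\ell^{-2}$, replace $b$ by $b+g_B/L$ and $U$ by $U\cup B$. The loss falls by at least $|B|a^2/(2L)$. The penalty rises by at most $|B|\{(a^2+v)/2+\omega a-ta\}$. Therefore $t\le\omega+a/(2\ell^2)+v/(2a)\le2\omega$. ∎

## 5. Reduction to the orthogonal design

Put
$$\nu=\|\varepsilon\|/\sqrt n,\qquad\zeta=X^\top\varepsilon/\nu,\qquad z=\beta+\zeta,\qquad\Delta=X^\top X-I,\qquad\eta=\ell^2\sqrt{m/n}.$$
Then $\zeta\sim N(0,I_p)$ and $\eta\to0$.

A *step* $(b,b')$ is either a pair of consecutive iterates or the pair $(\hat\beta,\hat\beta)$. We write $A,A'$ for their supports, $R=|A'|$, $h=b-\beta$ and $h'=b'-\beta$. In both cases Lemma 1 describes $b'$ in terms of
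$$u=b+X^\top(y-Xb)=z+e,\qquad e=(\nu-1)\zeta-\Delta h .$$

Moving a threshold by $1/\ell$ changes a tail probability by a constant factor. We therefore need $e$ to be $o(1/\ell)$ on most selected coordinates, and the usual restricted isometry bound is too weak for this. We begin with some facts about $z$.

**Lemma 2.** *Let $\gamma=\theta/4$, $\mathcal I=\{j:|\beta_j|>\gamma\ell\}$ and $f(t)=\sum_{j\in\mathcal I}\mathbb P(|z_j|\ge t)$. The following hold uniformly on $\Theta(s)$.*

*(a) $N(t)-f(t)=(1+o(1))pG(t)$ for $0\le t\le2\ell$.*

*(b) $f/G$ is nondecreasing, and $(f/G)(t')\ge\frac12e^{c\ell(t'-t)}(f/G)(t)$ for $t'\ge t\ge\lambda_m/2$.*

*(c) $f(\tau)\le(1+o(1))r$, with equality if $r>1$. Moreover $r\le Cs$, and at most $4r$ coordinates have $|\beta_j|\ge\tau$.*

*(d) For a constant $K\ge2/q$, we have $N(\lambda_x)\le q_1x$ whenever $Kr\le x\le p/q$, where $q_1=(1+q)/2$.*

*(e) Shifting $\tau$ by at most $4\omega$ in the formula for $D$ changes its value by $o(D+r)$. The terms with $|\beta_j|>\tau+\ell^{1/4}$ contribute $o(r)$.*

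*Proof.* By (4), $1\le\mathbb P(|z_j|\ge t)/G(t)\le e^{3\ell|\beta_j|}$ for $t\le2\ell$. This ratio is $1+o(1)$ if $|\beta_j|\le\ell^{-2}$. There are at most $s\ell^6$ other coordinates, and those outside $\mathcal I$ have ratio at most $p^{3\gamma}$. This proves (a).

The density of $|z_j|$ relative to that of $|\zeta_j|$ is increasing, so $f/G$ is nondecreasing. For $a>\gamma\ell$ and $t\ge\lambda_m/2$, the logarithmic derivative in $t$ of $\Phi(a-t)/\Phi(-t)$ is at least $\min(a,t)-1\ge c\ell$. Since $\Phi(|\beta_j|-t)\le\mathbb P(|z_j|\ge t)\le2\Phi(|\beta_j|-t)$, we obtain (b).

By definition $N(\tau)\le2r$, with equality if $r>1$. Together with (a) and $|\mathcal I|\le Cs$, this proves (c). In particular $\tau=\lambda_{r/q}\ge\lambda_m$. By (b) and (5), $f(\lambda_x)\le CK^{-c}x$ for $x\ge Kr$, which gives (d).

For (e), a term with $|\beta_j|\le\tau+\ell^{1/4}$ changes by a factor $\exp\{O(\omega\ell^{1/4})\}=1+o(1)$, by (4). There are at most $4r$ other terms, and each is uniformly $o(1)$ before and after the shift. ∎

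We use a standard bound for Gaussian matrices [15, Corollary 5.35]. If $\Pi$ projects onto a fixed subspace of dimension $d\ge1$ and $d+x\le n$, then
$$\mathbb P\Big(\|\Pi\Delta\Pi\|>C\sqrt{(d+x)/n}\Big)\le2e^{-x}. \tag{6}$$
The same holds if one row of $X$ is deleted.

Let $\Pi_B$ project onto the span of $\beta$ and the coordinate vectors indexed by $B$. By (6), chi-square tail bounds and a union bound, there is an event $\Omega$ of probability at least $1-p^{-10}$ on which, for all $|B|\le3m$,
$$|\nu-1|\le\frac{C\ell}{\sqrt n},\qquad\|\Pi_B\zeta\|^2\le C(|B|+1)\ell^2,\qquad\|\Pi_B\Delta\Pi_B\|\le C\ell\sqrt{\frac{|B|+1}n}. \tag{7}$$
On $\Omega$ the column condition of Lemma 1 holds. Also $\|\zeta\|_\infty\le C\ell$ and $\|(\nu-1)\zeta\|_\infty\le C\eta/\ell$.

**Lemma 3.** *On $\Omega$, we have $\|b-\beta\|\le C\ell\sqrt m$ for $b=\hat\beta$, and for every iterate from number $\lceil\log_2(n+\|y\|)\rceil$ on.*

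*Proof.* Let $S=\{j:|\beta_j|>\ell\}$ and $h_0=\beta_S-\beta$. Then $|S|\le s$ and $\|h_0\|^2\le s\ell^2$. Comparing $\hat\beta$ with $\beta_S$ in (2) gives, for $h=\hat\beta-\beta$,
$$\tfrac12\|Xh\|^2\le\nu\langle\zeta,h-h_0\rangle+\tfrac12\|Xh_0\|^2+Cs\ell^2. \tag{8}$$
The first claim now follows from (7).

For the iterates we argue as for iterative hard thresholding [16]. On $A'$ we have $|h'_j|\le\lambda_1+|u_j-\beta_j|$. If $R<m$, Lemma 1(c) gives the same bound on $S\setminus A'$. If $R=m$, match each $j\in S\setminus A'$ with a distinct $i\in A'\setminus S$, and use $|u_j|\le|u_i|\le\ell+|u_i-\beta_i|$. In both cases
$$\|h'\|\le C\ell\sqrt m+C\|(u-\beta)_{A'\cup S}\|\le C\ell\sqrt m+\tfrac12\|h\|.$$
Initially $\|h\|=\|\beta\|\le2\|X\beta\|\le4(n+\|y\|)$, and the second claim follows. ∎

We now exploit the order of the coordinates. Let $\operatorname{rk}(j)$ be the rank of $|z_j|$ in decreasing order, and let $\kappa=q_1^{-1/2}>1$.

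**Lemma 4.** *Let $M$ be an integer with $Kr\le M\le cm$, and let $T=\{j:\operatorname{rk}(j)\le M\}$. There is an event $\Omega_M\subseteq\Omega$, with $\mathbb P(\Omega\setminus\Omega_M)\le Ce^{-cM}$, on which*
$$|z|_{(i)}<\lambda_{\kappa i}\quad\text{for all }i>M. \tag{9}$$
*On this event the step $(\hat\beta,\hat\beta)$, and each of the last $\lceil\log_2p\rceil$ steps of the algorithm, satisfies all the conclusions of Lemma 1, as well as*
$$R\le CM\le\frac m2,\qquad\|(\Delta h)_{A'\cup T}\|\le C\sqrt{\frac Mn}\,\|h\|,\qquad\|e_{A'\cup T}\|\le\frac{C\eta\sqrt M}{\ell}. \tag{10}$$

*Proof.* For $i>M$, the number of $j$ with $|z_j|\ge\lambda_{\kappa i}$ is a sum of independent indicators. By Lemma 2(d) its mean is at most $\sqrt{q_1}\,i$. Chernoff's bound shows that (9) fails with probability at most $Ce^{-cM}$.

Assign to each set the cost
$$H(A)=|A|+\sum_{j\in A}\log_+\frac{\operatorname{rk}(j)}{|A|},\qquad H(\emptyset)=0 .$$
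For each $k\ge1$,
$$\sum_{|A|=k}e^{-3H(A)}\le\frac{e^{-3k}}{k!}\Big(\sum_{i\ge1}\min\{1,(k/i)^3\}\Big)^k\le\frac{e^{-3k}(3k/2)^k}{k!}\le4^{-k}. \tag{11}$$

As in [9], we condition on $\varepsilon$ and $X^\top\varepsilon$, which fixes all the ranks. We may write $X^\top X=\tilde X^\top\tilde X+\zeta\zeta^\top/n$, where $\tilde X$ has $n-1$ rows of i.i.d. $N(0,1/n)$ entries independent of $(\varepsilon,\zeta)$.

For any two sets $A,A'$ of size at most $m$, put
$$B=A\cup A'\cup T,\qquad\mathcal H=H(A)+H(A')+M.$$
Note that $|B|\le\mathcal H=o(n)$. Apply (6) to $\tilde X$ and $\Pi_B$, with $x=3H(A)+3H(A')+M$. By (11), the failure probabilities sum to at most $4e^{-M}$. On $\Omega$ the rank-one term contributes at most $C|B|\ell^2/n\le C\eta\sqrt{|B|/n}$. Thus, outside an event of probability $4e^{-M}$, we have on $\Omega$
$$\|\Pi_B\Delta\Pi_B\|\le C\sqrt{\mathcal H/n}\quad\text{for all such }A,A'. \tag{12}$$
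Let $\Omega_M$ be the part of $\Omega$ on which (9) and (12) hold.

Consider a step with $\|h\|\le C\ell\sqrt m$. Since $h=\Pi_Bh$, (12) gives
$$\|e_B\|\le C\eta\sqrt{\mathcal H}/\ell. \tag{13}$$

Conversely, a costly support requires a large perturbation. If $j\in A'\setminus T$, then $|u_j|\ge\lambda_R$ by Lemma 1. Hence (5) and (9) give
$$\log_+\frac{\kappa\operatorname{rk}(j)}R\le C\ell|e_j|. \tag{14}$$
At least $(1-\kappa^{-1/2})R$ members of $A'$ have rank above $R/\sqrt\kappa$. If $R\ge\sqrt\kappa M$, they lie outside $T$ and therefore have $\ell|e_j|\ge c$. In all cases, then,
$$R\le\sqrt\kappa M+C\ell^2\|e_{A'}\|^2.$$
The logarithmic terms of $H(A')$ indexed by $A'\cap T$ sum to at most $R\log_+(M/R)\le M$. Bounding the others by (14), and then using (13), we get
$$H(A')\le R+M+C\ell\sqrt R\,\|e_{A'}\|\le CM+C\eta^2\big(H(A)+H(A')+M\big).$$
Since $\eta\to0$, this implies $H(A')\le CM+H(A)/2$.

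For the minimizer $A=A'$, so $H(A)\le CM$. For the algorithm, Lemma 3 makes the recursion available during the last $2\lceil\log_2p\rceil$ steps. As $H(A)\le m(1+\ell^2)\le p$, the first half of them reduces $H$ to $CM$.

In both cases $\mathcal H\le CM$. Now (12) and (13) give (10), provided the constant in $M\le cm$ is small enough. They also give $\|X_{A'}\|^2\le1+C\eta/\ell^2$, so Lemma 1(d) applies. ∎

## 6. Proof of Theorem 1

### False discovery rate

It suffices to treat an arbitrary sequence of vectors in $\Theta(s)$. Passing to a subsequence, we may assume that $r$ tends to infinity or stays bounded. We consider the step whose output $b'$ is the estimator.

*Case 1: $r\to\infty$.* Take $M=\lceil Kr\rceil$, so that $\mathbb P(\Omega_M)\to1$. We first show that $R\ge cr$ with probability tending to one.

Let $i=\lfloor\delta r\rfloor$ and $t=\bar\lambda_i+2/\ell$, where $\delta>0$ is a small constant. Then $pG(t)\ge ci$ and $t-\tau\ge c\log(1/\delta)/\ell$, with $c$ independent of $\delta$. Lemma 2(b,c) gives $f(t)\ge c\delta^{-c}i\ge4i$ for small $\delta$. Thus $|z|_{(2i)}\ge t$ with probability tending to one.

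By (10), all but $o(i)$ of these $2i$ coordinates have $|u_j|>\bar\lambda_i$. By Lemma 1(c), fewer than $i$ such coordinates can be unselected. Hence $R\ge i-o(i)$.

By (10), at most $C\eta M=o(R)$ selected coordinates have $|e_j|>\sqrt\eta/\ell$. The others satisfy
$$|z_j|\ge\lambda_R-\sqrt\eta/\ell\ge\lambda_{(1+o(1))R}.$$
Chernoff's bound, summed over integers $x$, gives
$$\sup_{x\ge cr}\ \frac1x\,\#\{j:\beta_j=0,\ |z_j|\ge\lambda_x\}\le q+o_{\mathbb P}(1).$$
Therefore $V/\max(R,1)\le q+o_{\mathbb P}(1)$. This ratio is bounded, so we may take expectations.

*Case 2: $r$ is bounded.* Define
$$\Psi_z(B)=\sum_{j\in B}|z_j|-\sum_{i\le|B|}\lambda_i ,$$
and let $A_0$ be its almost surely unique maximizer. This is the SLOPE selection under an orthogonal design. We recall why its FDR is at most $q$ [3]. The best set $B_j$ containing $j$ does not depend on $z_j$. If $j\in A_0$, then $A_0=B_j$ and $|z_j|\ge\lambda_{|B_j|}$. So each null coordinate contributes at most $\mathbb E[G(\lambda_{|B_j|})/|B_j|]=q/p$.

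Fix an integer $M\ge K\sup r$ and work on $\Omega_M$. By (10), $e_j=o(1/\ell)$ on $A'\cup T$. The member of $A'$ of largest rank has rank at least $R$, so (14) forces $A'\subseteq T$. By (9), also $A_0\subseteq T$.

We claim that $A'$ maximizes $\Psi_u$ among subsets of $T$. Since $R\le M$, Lemma 1(a) and (5) give $|u_j|>\lambda_1$ on $U$. So adding $U$ to a set cannot decrease $\Psi_u$. For $U\subseteq B\subseteq T$, Lemma 1(c) gives
$$\Psi_u(B)\le\Psi_u(U)+\sum_{j\in B\setminus U}|b'_j|\le\Psi_u(A'),$$
which proves the claim. It follows that $\Psi_z(A')\ge\Psi_z(A_0)-C_M\eta/\ell$.

It remains to exclude near ties, for which we borrow the argument of the isolation lemma [17]. Write
$$\max_{B\ni j}\Psi_z(B)-\max_{B\not\ni j}\Psi_z(B)=|z_j|-t_j .$$
Here $t_j\le\lambda_1$, and $t_j$ does not depend on $z_j$. If $j$ belongs to exactly one of $A'$ and $A_0$, then $\big||z_j|-t_j\big|\le C_M\eta/\ell$ and $|z_j|\ge\lambda_{2M}$.

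By (4), the density of $|z_j|$ on $[\lambda_{2M},2\ell]$ is at most $C\ell\,\mathbb P(|z_j|\ge\lambda_{2M})$. Hence such a $j$ exists with probability at most $C_M\eta N(\lambda_{2M})$, which is $o(1)$ by Lemma 2(d).

We conclude that $\limsup\mathrm{FDR}\le q+Ce^{-cM}$. Letting $M\to\infty$ proves part 1.

### Risk

Take $M=\lceil K'(r+\log\ell)\rceil$, with $K'\ge K$ a large constant. Consider a step covered by Lemma 4 on $\Omega_M$. Since $R<m$, Lemma 1 gives
$$|h'_j|\le\lambda_1+|\zeta_j|+|e_j|\le C\ell+|(\Delta h)_j|\quad\text{for all }j. \tag{15}$$
Outside $A'\cup T$ the loss is $\beta_j^2$, and $|z_j|\le\lambda_M\le\tau$ there. We divide $A'\cup T$ into four classes, each excluding the earlier ones.

1. *Coordinates with $|(\Delta h)_j|>\omega/8$.* By (10) and (15), their total loss is at most $C(\ell/\omega)^2(M/n)\|h\|^2=o(1)\|h\|^2$. All remaining coordinates have $|e_j|\le\omega/4$.

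2. *Coordinates outside $U$ with $|u_j|>\tau+3\omega$.* Let $i=\lceil r/\ell^3\rceil$. By (5), $\bar\lambda_i\le\tau+\omega$. By Lemma 1(c,d), the class has fewer than $i$ members. Its loss is at most $Cr/\ell$.

3. *Other coordinates outside $U$.* These have $|z_j|\le\tau+4\omega$. Each has loss at most $(|\beta_j|+2\omega)^2\le(1+\omega)\beta_j^2+8\omega$. The terms $8\omega$ sum to $O(\omega M)=o(r)$.

4. *Coordinates in $U$.* Each has loss at most $(|\zeta_j|+\omega)^2$, and satisfies $|z_j|\ge\lambda_{CM}+\omega/4$.

Thus $\|h'\|^2\le W+o(r)+o(1)\|h\|^2$, where the error terms are deterministic and
$$W=(1+\omega)\sum_j\beta_j^2\mathbf 1\{|z_j|\le\tau+4\omega\}+\sum_{j\in\mathcal I}(|\zeta_j|+\omega)^2+C\ell^2\,\#\{j\notin\mathcal I:|z_j|\ge\lambda_{CM}+\omega/4\}.$$
For the minimizer $h=h'$. For the algorithm, iterate over the last $\lceil\log_2p\rceil$ steps, starting from Lemma 3. In both cases the final loss on $\Omega_M$ is at most $(1+o(1))W+o(r)$.

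By Lemma 2(e), the first term of $W$ has mean at most $D+o(D+r)$. The second has mean $(1+o(1))|\mathcal I|$, and
$$|\mathcal I|\le f(\tau)+\sum_{j\in\mathcal I}\Phi(\tau-|\beta_j|)\le(1+o(1))r+\frac D{\gamma^2\ell^2}.$$
By Lemma 2(a), the third has mean at most $C\ell^2Me^{-c\omega\ell}=o(r)$. Hence $\mathbb EW\le(1+o(1))(D+r)$.

Next consider $\Omega\setminus\Omega_M$. On any event $\Omega_{M'}$ of Lemma 4, the coordinates outside the corresponding set $T$ have $|\beta_j|\le C\ell$. Those with $|\beta_j|\le\tau$ have energy at most $2D$, and at most $4r$ others exist. With (10) and (15), this bounds the final loss on $\Omega_{M'}$ by $2D+CM'\ell^2$.

Use this for $M'=2M,4M,\dots$, and use Lemma 3 once $M'>cm$. The contribution of $\Omega\setminus\Omega_M$ is at most
$$C\sum_{i\ge0}e^{-c2^iM}\,(D+2^iM\ell^2)=o(D)+o(1),$$
provided $K'$ is large. This proves part 2 on $\Omega$.

Finally, we bound the loss of the minimizer on $\Omega^c$. Let $\sigma_*$ be the least singular value of $X$ over the ranges of $\Pi_B$, $|B|\le m$. On a fixed subspace of dimension $d\le n/2$, the least singular value is below $x$ with probability at most $(Cx)^{n-d+1}$ [18, Appendix A]. Since $m\log p=o(n)$, a union bound shows that every fixed moment of $1/\sigma_*$ is bounded.

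By (8), $\sigma_*^2\|h\|^2/2\le\nu\|\zeta\|(\|h\|+\|h_0\|)+\|Xh_0\|^2/2+Cs\ell^2$. Hölder's inequality then gives $\mathbb E\|\hat\beta-\beta\|^4\le Cp^2$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(p^{-4})$. ∎

## 7. Proofs of the converse theorems

**Proof of Theorem 2.** We hide each coefficient in its own block, as is customary (see [13]), but let the block size depend on its magnitude. Put $t=\tau-\omega$. To each entry with $\ell^{-2}<|\beta_j|\le\tau+\ell^{1/4}$ assign the size
$$d_j=\big\lceil\ell^3\varphi(t-|\beta_j|)/\varphi(t)\big\rceil .$$
The sizes for $j\notin\mathcal I$ sum to at most $Cs\ell^9p^{2\gamma}=o(p)$. By (4) and Lemma 2(b,c), those for $j\in\mathcal I$ sum to at most
$$|\mathcal I|+C\ell^3f(t)/G(t)\le Cs+C\ell^3pe^{-c\omega\ell}=o(p).$$

We can therefore form disjoint blocks, each consisting of such an entry and $d_j-1$ fillers, using the smallest entries of $\beta$ as fillers. Each filler has magnitude at most $\delta=\ell\sqrt{2s/p}$. Together they carry an $o(1)$ fraction of the energy of the entries with $|\beta_j|\le\ell^{-2}$.

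Generate $\beta^\pi$ by a uniform signed permutation, followed in each block by a swap of its distinguished entry with a uniformly chosen member $J$, possibly itself. The result is still uniform. We bound the loss on disjoint sets of positions separately. Revealing information can only lower each Bayes risk.

*Small entries outside the blocks.* If $|\beta_j|\le\ell^{-2}$, reveal everything except the sign of this entry. By Pinsker's inequality, the two possible laws are within $|\beta_j|$ in total variation. The risk at its position is thus at least $(1-o(1))\beta_j^2$.

*A block of size $d$ whose distinguished entry has magnitude $a$.* Reveal everything except $J$. Ignoring the displacement of the swapped filler changes the target by $O(\delta)$, and the law of the data by $O(\delta)$ in total variation. This changes the Bayes risk by $O(\delta a+\delta a^2)=O(a^2/\ell^3)$. After subtracting known terms and adjusting the sign, we observe $y'=aX_J+\varepsilon$. If $\pi_i$ is the posterior probability of $J=i$, the Bayes risk is $a^2(1-\mathbb E\pi_J)$.

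We bound $\mathbb E\pi_J$ as in the channel coding converse of [19]. Let $v=a^2/n$, and let $\mathbb P_0$ be the law under which $y'\sim N(0,(1+v)I_n)$ is independent of $X$. Let $\Lambda_i$ be the likelihood ratio of the hypothesis $J=i$ to $\mathbb P_0$. Then
$$\mathbb E\big[\pi_J\mathbf 1\{\Lambda_J\le d/\ell^3\}\big]=\frac1d\sum_i\mathbb E_0\big[\Lambda_i\pi_i\mathbf 1\{\Lambda_i\le d/\ell^3\}\big]\le\ell^{-3}.$$
Moreover,
$$\log\Lambda_J=\frac n2\log(1+v)+\frac{\|y'\|^2}{2(1+v)}-\frac{\|\varepsilon\|^2}2\ \overset{d}{=}\ \frac n2\log(1+v)+\sqrt{\frac v{1+v}}\,\langle g,g'\rangle,$$
where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^n$. The right side is at most $a^2/2+a\nu'Z$, where $Z\sim N(0,1)$ and $\nu'=\|g\|/\sqrt{n(1+v)}$. With probability at least $1-1/p$ we have $|\nu'-1|\le\ell^{-2}$.

Since $\log(d/\ell^3)\ge at-a^2/2$, it follows that
$$\mathbb P(\Lambda_J>d/\ell^3)\le\mathbb P(\nu'Z>t-a)\le1-\Phi(\tau-2\omega-a)+1/p .$$
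The block therefore contributes at least $a^2\{\Phi(\tau-2\omega-a)-C/\ell^3\}$.

By Lemma 2(c), the error terms sum to $O(D/\ell^3+r/\ell)$. Adding all contributions and applying Lemma 2(e) completes the proof. ∎

**Proof of Corollary 1.** Let $D^*$ and $r^*$ be the suprema of $D$ and $r$ over $\Theta$. If $r(\beta)>1$, Lemma 2(c) shows that at least $r(\beta)/2$ entries exceed $\gamma\ell$ in magnitude. Reduce these to magnitude $\gamma\ell$ and set the rest to zero. The new vector lies in $\Theta$. Its threshold is at least $\lambda_m>\gamma\ell$, so its value of $D$ is at least $c\ell^2r(\beta)$.

Thus $r^*\le1+CD^*/\ell^2$. Since the minimax risk diverges, Theorem 1 forces $D^*\to\infty$, and so $r^*=o(D^*)$. By Theorems 1 and 2, both risks are $(1+o(1))D^*$. ∎

**Proof of Theorem 3.** Take $s$ disjoint blocks of size $d=\lfloor p/s\rfloor$. In each, place one entry $a=\theta\ell/20$ at an independent uniform position. We show that the FDR averaged over this prior tends to one.

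For $j$ in a block with true position $J$, let $\pi_j$ be the posterior probability of $J=j$, given the data and the positions in the other blocks. It is proportional to
$$\exp\{aX_j^\top(aX_J+\varepsilon)-a^2\|X_j\|^2/2\}.$$
With probability tending to one, all columns satisfy $\|X_j\|^2\le2$ and $|X_j^\top\varepsilon|\le2\ell$. Every exponent is then at most $\theta\ell^2/4$ in absolute value, so $\max_j\pi_j\le p^{\theta/2}/d\to0$. For any selection rule,
$$\mathbb E\frac{R-V}{\max(R,1)}\le\mathbb E\max_j\pi_j\to0 .$$
It remains to show that $\mathbb P(R>0)\to1$.

Let $v=sa^2/n$. The assumptions give $v\ell^2\to\infty$ and $v\sqrt n\to\infty$. Since $\|y\|^2\sim(1+v)\chi_n^2$, we have $\|y\|^2/n\ge1+v/2$ with probability tending to one.

Given $y$ and $\beta$, the $p-s$ null scores $X_j^\top y$ are i.i.d. $N(0,\|y\|^2/n)$. By (4), on this event the expected number exceeding $\lambda_1$ in magnitude is at least $c\exp\{c\ell^2\min(v,1)\}$, which diverges. So some score exceeds $\lambda_1$ with probability tending to one. A small move in that coordinate then improves on $b=0$, and hence $R>0$. ∎

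## 8. Conclusion

For i.i.d. Gaussian designs and under (A), a rank-dependent cap lets the sorted $\ell_1$ penalty control false discoveries at the nominal level and attain the oracle risk to first order, apart from one unit per detectable coefficient. Order enters twice. Pooling makes each nonconvex proximal step exact, and the ranks of the coordinates limit how much the design can perturb that step. Correlated designs, unknown noise levels and sparsity $p^{1-o(1)}$ are not covered by our proofs.
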